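# What does Coordinatewise-Soft-Impute estimate when treatment effects differ between patients?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinatewise-Soft-Impute (CSI) fits low-rank disease trajectories in a basis of $K$ functions, together with one coefficient that is read as the average effect of a treatment. We find the limit of this coefficient when the effect varies between patients and treatment times are spread over the observation period. There is a transition at a normalized penalty of order $1/(K\log K)$. Below it, CSI estimates the average immediate effect. Above it, CSI averages among patients treated at the same age, but takes a kind of median across ages, weighting each age by the *square root* of the density of treatments. This limit can have the opposite sign to the average. We determine the whole crossover and show that least squares with a growing number of interactive fixed effects has the same median-type limit. We also exhibit a randomized trial in which CSI has the right limit but converges only logarithmically, and we compute the constant.

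## 1 Introduction

The same operation rarely helps two patients equally, and those who have it early often differ from those who have it late. A model with one treatment coefficient must therefore summarize many effects. Before the coefficient is reported, one should know which summary it is.

Wang, Zhang, Deng, Huang and Kidziński [1] added such a coefficient to the matrix completion model of Kidziński and Hastie [2]. They interpret it as the average effect among patients, fit it with their CSI algorithm, and apply it to orthopaedic surgery in cerebral palsy. Their theory concerns convergence of the iterations, and their simulations give every patient the same effect. We ask whether the coefficient is the average when the effects differ.

The answer comes from the way CSI combines a smooth basis with a nuclear norm. A patient whose effect differs from the fitted one leaves a jump in the residual. The part of the jump that the basis cannot represent is charged a squared error, which favors a mean. The rest is charged a nuclear norm, which turns out to favor a median.

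We prove three results. Theorem 1 gives the limit of CSI on both sides of this competition and at the crossover. It allows noise, missing visits and arbitrary dependence between trajectories, effects and treatment times. Theorem 2 shows that a rank constraint leads to the same median, so the phenomenon is not caused by convex relaxation. Theorem 3 gives the exact logarithmic error in a randomized trial.

Section 2 recalls the estimators and earlier work. Section 3 describes the model, Section 4 the limit theory, and Section 5 three examples. Section 6 lists what remains open. Proofs are in the appendices.

## 2 Problem statement and related work

There are $N$ patients and a time grid $t_j=j/T$, $1\le j\le T$. An $N\times T$ matrix $Y$ is observed on a set $\Omega$, and $P_\Omega$ sets all other entries to zero. Patient $i$ is treated at time $S_i\in(0,1]\cup\{\infty\}$, and $(I_S)_{ij}=\mathbf 1\{t_j\ge S_i\}$. The $T\times K$ basis matrix $B$ has orthonormal columns.

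### 2.1 Low-rank estimators

CSI solves
$$\min_{\mu,W}\ \tfrac12\|P_\Omega(Y-WB'-\mu I_S)\|_F^2+\lambda\|W\|_* . \tag{2.1}$$
We write $(\hat\mu,\hat W)$ for any minimizer. For complete data we also consider the coefficient $\hat\mu_r$ in any minimizer of
$$\min_{\mu,\ \operatorname{rank}W\le r}\ \|Y-WB'-\mu I_S\|_F^2 . \tag{2.2}$$
When $B$ is the identity, (2.2) is the interactive fixed effects estimator of Bai [3], and (2.1) with complete data is the estimator of Moon and Weidner [4]. Both papers assume a common coefficient.

### 2.2 Estimands under heterogeneous effects

In econometrics the pattern $I_S$ is called staggered adoption. Under it, additive fixed effects regression estimates a linear combination of effects in which some weights can be negative [5, 6]. For low-rank regression, the closest results are the following.

- Farias, Li and Peng [7] recover the average effect for general treatment patterns by debiasing a convex estimator. They require the matrix of deviations from the average to have spectral norm of the same order as the noise. Persistent differences between patients violate this.
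- Juodis and Weidner [8] show that Bai's estimator with $r\to\infty$ converges to a variance-weighted average. They require the regressor to stay at mean squared distance at least $c>0$ from all matrices of rank $2r$. For $I_S$ this distance is $O(1/r)$, and they note that their conditions exclude canonical staggered adoption.
- Cardoso, Ferman and Fernandes [9] show that with a common treatment date the estimated factors can absorb the heterogeneity, so that the average is not recovered.

To our knowledge, the limit of neither (2.1) nor (2.2) was known for staggered treatment times and general heterogeneous effects.

Several of our tools are classical. The Huber representation (4.1) appears in [4], which also compares nuclear norm minimization to least absolute deviations on singular values. The asymptotics of weighted Volterra operators in Lemma 1 go back to Krein's theory of strings [10]; see also [11]. The logarithmic growth of the nuclear norm of a staircase is the phenomenon behind the unboundedness of triangular truncation [12].

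## 3 Modeling individual treatment effects

Patients are independent copies of a triple $(z,\xi,S)$, with trajectory
$$y(t)=z(t)+\xi\,\mathbf 1\{t\ge S\},\qquad 0\le t\le1 .$$
Here $\xi$ is the immediate effect. The measurable process $z$ contains the natural progression and any gradual response to treatment. The three components may be arbitrarily dependent. We do not assume that $z$ has low rank or lies in the span of $B$.

We set $Y_{ij}=y_i(t_j)+e_{ij}$ with i.i.d. centered sub-Gaussian errors. Each entry belongs to $\Omega$ independently with probability $\rho$. The patients, the errors and $\Omega$ are mutually independent. The laws of $(z,\xi,S)$ and $e_{ij}$ are fixed, while $N,T,K,\rho,\lambda,r$ vary along a sequence.

### 3.1 Assumptions

Put $Q=BB'$ and $Q^\perp=I-Q$.

**(A1)** $z$ and $\xi$ are bounded by a constant. On $(0,1]$, $S$ has a bounded density $f$ with $\int f>0$. As $h\to0$,
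$$\omega(h):=\sup_{|t-u|\le h}\mathbb E\,(z(t)-z(u))^2=o(h).$$

**(A2)** There are a constant $\kappa$ and a nonnegative $T\times T$ matrix $\Pi$, with row sums one and columns in the span of $B$, such that for every $j$
$$\sum_l\Pi_{jl}(t_j-t_l)^2\le\kappa/K^2,\qquad Q_{jj}\le\kappa K/T .$$

**(A3)** Let $d_s=(\mathbf 1\{t_j\ge s\})_j$ and $b_K(s)=\frac KT\sum_j(Q^\perp d_s)_j^2$. There is $\beta>0$ such that $\int_I b_K\to\beta|I|$ for every interval $I\subset[0,1]$.

Condition (A2) says that the basis can form local averages at scale $1/K$. It holds trivially when $B$ is the identity. Appendix A verifies (A2) and (A3) for splines of any fixed degree with equispaced knots, when $K\to\infty$ and $K=o(T)$.

### 3.2 The root-median

Let $m(s)$ and $v(s)$ be the mean and variance of $\xi$ given $S=s$. Define
$$q_\mu(s)=f(s)\big[v(s)+(m(s)-\mu)^2\big],\qquad \Psi(\mu)=\int_0^1q_\mu(s)\,ds,\qquad \Phi(\mu)=\int_0^1\sqrt{q_\mu(s)}\,ds .$$
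Both $\Psi$ and $\Phi$ are convex and tend to infinity with $|\mu|$. The minimizer of $\Psi$ is the average immediate effect $\mathbb E[\xi\mid S\le1]$. We call a minimizer of $\Phi$ a **root-median**. Three properties follow from the formula.

1. If $v=0$, then $\Phi(\mu)=\int|m-\mu|\sqrt f$. The root-medians are the medians of $m$ under the measure $\sqrt{f(s)}\,ds$.
2. If $v$ is bounded away from zero, the root-median $\mu_*$ is unique. Setting $\Phi'(\mu_*)=0$ shows that it is the average of $m(s)$ with weights proportional to $\sqrt{f(s)/[v(s)+(m(s)-\mu_*)^2]}$.
3. Every root-median lies between the essential infimum and supremum of $m$ among treated patients, because $q_\mu(s)$ increases with $|\mu-m(s)|$.

The square root has a simple interpretation. A short piece of the edge of the staircase $I_S$ crosses a fraction $f(s)\,ds$ of the rows and a fraction $ds$ of the columns. Singular values treat rows and columns alike, and the piece receives the geometric mean of the two fractions.

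## 4 Convergence analysis

Define the normalized penalty and the noise level by
$$\psi=\frac{\lambda}{\rho\sqrt{NT}},\qquad \varepsilon=\frac1{\sqrt{\rho\min(N,T)}}+\Big(\frac{\log(N+T)}{\rho\sqrt{NT}}\Big)^{1/2}.$$
If $N\ge T\log^2(N+T)$, then $\varepsilon$ has order $(\rho T)^{-1/2}$. The expected number $\rho T$ of visits per patient may then grow arbitrarily slowly in the following theorem.

**Theorem 1.** *Assume (A1) and (A2). Suppose that $K\to\infty$, $\psi\to0$, $\psi/\varepsilon\to\infty$, and*
$$\psi K\log K\to\gamma\in[0,\infty].$$

*(a) If $\gamma=\infty$, the distance from $\hat\mu$ to the set of root-medians tends to zero in probability.*

*(b) If $\gamma<\infty$ and (A3) holds, then $\hat\mu$ converges in probability to the unique minimizer of*
$$\frac\beta2\,\Psi(\mu)+\frac\gamma\pi\,\Phi(\mu).$$
*For $\gamma=0$ this is $\mathbb E[\xi\mid S\le1]$.*

None of these limits depends on $z$. In particular, CSI is consistent for a common jump under any confounding allowed by (A1).

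**Theorem 2.** *Assume (A1), (A2) and $\rho=1$. If $r\to\infty$, $r=o(K)$ and $r\log r=o(\sqrt{\min(N,T)})$, the distance from $\hat\mu_r$ to the set of root-medians tends to zero in probability.*

Choosing $\gamma=0$ recovers the average, but it gives up the dimension reduction for which the penalty was introduced.

**Corollary 1.** *In Theorem 1(b), suppose that $\rho=1$ and that $\xi$ is not almost surely constant among treated patients. Then $\mathbb P(\operatorname{rank}\hat W\le r)\to0$ for every sequence $r=o(K)$.*

The proofs rest on five lemmas, proved in Appendix B. To state them, identify a vector in $\mathbb R^T$ with a function constant on each $(t_{j-1},t_j]$, and $Q$ with the corresponding rank-$K$ projection in $L^2[0,1]$. Normalize $N\times T$ matrices so that $\langle A,M\rangle=(NT)^{-1}\sum A_{ij}M_{ij}$ and $s_k(A)$ is the $k$th singular value of $A/\sqrt{NT}$. The associated nuclear, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$.

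Let $x_\mu(t)=y(t)-\mu\mathbf 1\{t\ge S\}$. Let $A_\mu$ be the matrix whose $i$th row is this path for patient $i$, evaluated on the grid. Its population version is
$$\mathcal A_\mu:L^2[0,1]\to L^2(\mathbb P),\qquad \mathcal A_\mu g=\int_0^1x_\mu(t)g(t)\,dt .$$
Let $h_\psi(s)=s^2/2$ for $s\le\psi$ and $h_\psi(s)=\psi s-\psi^2/2$ otherwise. Put $H_\psi(A)=\sum_kh_\psi(s_k(A))$. Soft and hard thresholding of singular values give
$$\Lambda(A):=\min_{M=MQ}\big\{\tfrac12\|A-M\|_2^2+\psi\|M\|_1\big\}=\tfrac12\|AQ^\perp\|_2^2+H_\psi(AQ), \tag{4.1}$$
$$L_r(A):=\min_{M=MQ,\ \operatorname{rank}M\le r}\|A-M\|_2^2=\|AQ^\perp\|_2^2+\sum_{k>r}s_k(AQ)^2 . \tag{4.2}$$
Write $\ell=\log\min(K,1/\psi)$. The lemmas assume (A1), (A2), $K\to\infty$ and, where $\psi$ appears, $\psi\to0$. Limits are for fixed $\mu$. The $O$ and $O_p$ bounds hold along every bounded deterministic sequence of values of $\mu$.

The first three lemmas describe the population problem.

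**Lemma 1.** *As $k\to\infty$, $k\,s_k(\mathcal A_\mu)\to\Phi(\mu)/\pi$.*

**Lemma 2.** *We have $\|\mathcal A_\mu Q^\perp\|_2^2=O(1/K)$. If (A3) holds and $K=o(T)$, then $K\|\mathcal A_\mu Q^\perp\|_2^2\to\beta\Psi(\mu)$.*

**Lemma 3.** *We have $H_\psi(\mathcal A_\mu Q)=O(\psi\ell)$ and $H_\psi(\mathcal A_\mu Q)/(\psi\ell)\to\Phi(\mu)/\pi$. If $r\to\infty$ and $r=o(K)$, then $rL_r(\mathcal A_\mu)\to\Phi(\mu)^2/\pi^2$.*

The next lemma accounts for the sampling of patients.

**Lemma 4.** *With $n=\min(N,T)$ and $r\ge2$,*
$$\Lambda(A_\mu)-\Lambda(\mathcal A_\mu)=O_p\Big(\frac{\ell}{\sqrt n}+\psi^2\Big),\qquad L_r(A_\mu)-L_r(\mathcal A_\mu)=O_p\Big(\frac{\log r}{\sqrt n}+\frac1{r^2}\Big).$$

The last lemma removes noise and missing visits. Let $F(\mu)$ be the minimum of (2.1) over $W$, minus $\frac12\|P_\Omega e\|_F^2$, all divided by $\rho NT$. This function is convex and is minimized at $\hat\mu$.

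**Lemma 5.** *If $\psi/\varepsilon\to\infty$, then $|F(\mu)-\Lambda(A_\mu)|\le O_p(\varepsilon)+O_p(\varepsilon/\psi)\,\Lambda(A_\mu)$.*

## 5 Case studies

### 5.1 A treatment that helps almost everyone

Fix $0<a<\eta<1/2$. A fraction $1-\eta$ of patients is treated uniformly within an age window of length $a$, and each has effect $+1$. The others are treated uniformly outside the window, and each has effect $-1$. Then
$$\Phi(\mu)=\sqrt{(1-\eta)a}\,|\mu-1|+\sqrt{\eta(1-a)}\,|\mu+1| .$$
The second coefficient is larger, so the root-median is $-1$. Taking $\eta=0.01$, the treatment helps 99% of patients and has average effect $0.98$. Yet the estimators in Theorems 1(a) and 2 converge to $-1$.

### 5.2 A treatment that acts gradually

Suppose the effect at time $u$ after treatment is $\xi+g(u)$, with $g$ Lipschitz and $g(0)=0$. The term $g$ is part of $z$ and has no influence on the limit. If an operation lowers every patient's score by $0.1$ at first and raises it by $10$ after recovery, then $\hat\mu\to-0.1$ in every regime of Theorem 1.

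### 5.3 A randomized trial

If treatment times are independent of effects, then $m$ is constant and all the limits equal the average. The convergence can nevertheless be very slow.

**Theorem 3.** *Let $z\equiv c$ be constant and let $S$ be uniform on $(0,1]$. Let $\xi$ be bounded and independent of $S$, with mean $m$ and variance one. Assume (A2), $\psi\to0$ and $(\varepsilon+1/K)\log^2(1/\psi)=o(\psi)$. Then, in probability,*
$$(\hat\mu-m)\log\frac1\psi\ \longrightarrow\ 2c\int_0^\infty\frac{\cosh u-1}{u^2(\cosh u+c^2u\sinh u)}\,du .$$

The limit has the sign of the baseline $c$. Since $\psi\ge(\rho T)^{-1/2}$ eventually, the error for $c\ne0$ is at least of order $1/\log(\rho T)$, however many patients are enrolled.

## 6 Conclusion and future work

Under staggered treatment, the coefficient of a low-rank fit is governed by the small singular values of the residual. These record the jumps at the treatment times through the functional $\Phi$. The smooth basis in CSI adds a quadratic term, and the balance between the two decides whether the limit is a mean or a root-median.

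Our results require a penalty above the noise level, a growing number of visits and a density of treatment times. The cerebral palsy data of [1] have about two visits per patient, so we draw no conclusion about the estimate reported there. The limit with a bounded number of visits remains open, as does the regime that cross-validation selects.

## References

[1] G. Wang, Y. Zhang, Y. Deng, X. Huang and Ł. Kidziński. Modeling treatment events in disease progression. arXiv:1905.10705.

[2] Ł. Kidziński and T. Hastie. Modeling longitudinal data using matrix completion. arXiv:1809.08771.

[3] J. Bai. Panel data models with interactive fixed effects. *Econometrica* 77, 2009.

[4] H. R. Moon and M. Weidner. Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

[5] C. de Chaisemartin and X. D'Haultfœuille. Two-way fixed effects estimators with heterogeneous treatment effects. *Amer. Econ. Rev.* 110, 2020.

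[6] A. Goodman-Bacon. Difference-in-differences with variation in treatment timing. *J. Econometrics* 225, 2021.

[7] V. F. Farias, A. A. Li and T. Peng. Learning treatment effects in panels with general intervention patterns. arXiv:2106.02780.

[8] A. Juodis and M. Weidner. Factor-augmented panel regressions and variance-weighted treatment effects. arXiv:2604.18078.

[9] M. Cardoso, B. Ferman and M. Fernandes. Treatment effect heterogeneity and interactive fixed effects: can we control for too much? arXiv:2604.27187.

[10] M. G. Krein. Determination of the density of a nonhomogeneous symmetric string from its frequency spectrum. *Dokl. Akad. Nauk SSSR* 76, 1951.

[11] J. Newman and M. Solomyak. Two-sided estimates on singular values for a class of integral operators on the semi-axis. *Integral Equations Operator Theory* 20, 1994.

[12] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

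[13] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

## Appendix A. Spline bases

Consider splines of fixed degree $d$ on $J=K-d$ equal knot intervals, with $K\to\infty$ and $K=o(T)$.

*Condition (A2).* The B-splines $N_a$ are nonnegative and sum to one. Choose a grid point $t_{l(a)}$ in the support of each, and set $\Pi_{jl}=\sum_{a:\,l(a)=l}N_a(t_j)$. Then $\Pi_{jl}=0$ unless $|t_j-t_l|\le(d+1)/J$, which gives the first bound.

Next, $Q_{jj}$ is the maximum of $g(t_j)^2/\sum_lg(t_l)^2$ over nonzero splines $g$. On the knot interval containing $t_j$, $g$ is a polynomial sampled at about $T/J\to\infty$ equispaced points. Equivalence of norms on polynomials of degree $d$ gives $Q_{jj}=O(J/T)$.

*Condition (A3).* For $u\in(0,1)$ and $p\ge2$, let $\delta_p(u)$ be the squared $L^2[-p,p]$ distance from $\mathbf 1_{[u,\infty)}$ to splines with integer knots. It is positive, nondecreasing in $p$ and uniformly bounded.

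On each side of $u$, the best spline has a knot interval where its squared error is $O(1/p)$. The B-spline coefficients active there are within $O(p^{-1/2})$ of $0$ on the left and of $1$ on the right. Replace all coefficients further out by $0$ and $1$. The new spline equals the step outside $[-p-d,p+d]$ and has total squared error at most $\delta_p(u)+C/p$.

Now let $s$ be more than $p+d+1$ knot intervals from the boundary, and let $u$ be the fractional part of $Js$. Restricting to a window gives a lower bound for $b_K(s)$, and the spline just built gives an upper bound. For fixed $p$, grid sums converge to integrals uniformly in $u$, so
$$\delta_p(u)-o(1)\le b_K(s)\le\delta_p(u)+C/p+o(1).$$
The remaining values of $s$ have measure $O(p/K)$, and $b_K$ is bounded (see the proof of Lemma 2). Integrating over $I$ and then letting $p\to\infty$ gives (A3) with $\beta=\lim_p\int_0^1\delta_p>0$.

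## Appendix B. Proofs

Constants $C$ may change from line to line. We use Ky Fan's inequality $s_{j+k-1}(A+M)\le s_j(A)+s_k(M)$. It shows that if $ks_k(A)\to a$ and $\limsup ks_k(M)\le\eta$, then every limit point of $\sqrt{ks_k(A+M)}$ is within $\sqrt\eta$ of $\sqrt a$.

By (A1),
$$\mathbb E\,(x_\mu(t)-x_\mu(u))^2\le C|t-u| . \tag{B.1}$$
Freezing the path at the right endpoints of $k$ equal intervals gives an operator of rank at most $k$, within squared Hilbert–Schmidt distance $C/k$ of $\mathcal A_\mu$. Hence $ks_{2k}(\mathcal A_\mu)^2\le C/k$. Let $\bar{\mathcal A}_\mu$ be the frozen operator for $k=T$. It has rank at most $T$, and $s_{2k-1}(\bar{\mathcal A}_\mu)\le s_k(\mathcal A_\mu)+C/\sqrt{kT}$. Therefore
$$\|\mathcal A_\mu-\bar{\mathcal A}_\mu\|_2^2\le C/T,\qquad s_k(\mathcal A_\mu)+s_k(\bar{\mathcal A}_\mu)\le C/k . \tag{B.2}$$

**Proof of Lemma 1.** Split $\mathcal A_\mu$ into the operator $\mathcal Z$ generated by $z$ and the operator generated by the jump. The freezing argument gives $ks_{2k}(\mathcal Z)^2\le\omega(1/k)$. Thus $s_k(\mathcal Z)=o(1/k)$, and $\mathcal Z$ does not affect the limit.

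Let $(Vg)(s)=\int_s^1g$. The jump operator sends $g$ to a random variable with second moment $\int q_\mu(Vg)^2$, so it has the singular values of $\sqrt{q_\mu}\,V$. It remains to prove the classical formula
$$ks_k(wV)\to\frac1\pi\int_0^1|w|,\qquad w\in L^2[0,1]. \tag{B.3}$$

For a partition into $p$ intervals $I$, the operator $wV$ differs by rank at most $p$ from $\bigoplus_IwV_I$, where $V_I$ integrates up to the right end of $I$. The singular values of $V_I$ are $|I|/(\pi(j-\frac12))$, $j\ge1$. If $w$ is constant on each $I$, the number of singular values of $wV$ above $x$ is therefore $(\pi x)^{-1}\int|w|+O(p)$. This proves (B.3) for step functions.

For general $w$, choose a partition into at most $2k$ intervals with $|I|\le1/k$ and $\int_Iw^2\le\|w\|_{L^2}^2/k$. Each block has norm at most $(|I|\int_Iw^2)^{1/2}$, so $s_{2k+1}(wV)\le\|w\|_{L^2}/k$. Apply this to the difference between $w$ and an approximating step function, and use Ky Fan's inequality. ∎

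**Proof of Lemma 2.** Let $x$ be the vector of grid values of $x_\mu$. Jensen's inequality, (B.1) and (A2) give
$$\mathbb E\|x-\Pi x\|_{L^2}^2\le\frac CT\sum_{j,l}\Pi_{jl}|t_j-t_l|\le\frac CK . \tag{B.4}$$
Since $\Pi x$ lies in the range of $Q$, we get $\|\bar{\mathcal A}_\mu Q^\perp\|_2^2\le C/K$. The first claim follows from (B.2) and $K\le T$.

For every $\eta>0$ we have $\omega(h)\le\eta h+C_\eta h^2$. The same calculation then shows that the grid values of $z$ satisfy $\mathbb E\|Q^\perp z\|_{L^2}^2=o(1/K)$. For the grid values of the jump, the corresponding expectation is exactly $K^{-1}\int b_Kq_\mu$.

By Chebyshev's inequality and (A2), $|(d_s-\Pi d_s)_j|\le\min\{1,\kappa K^{-2}(t_j-s)^{-2}\}$. Summing squares shows that $b_K$ is uniformly bounded. So (A3) implies $\int b_Kq_\mu\to\beta\Psi(\mu)$. The triangle inequality and (B.2), with $K=o(T)$, finish the proof. ∎

**Proof of Lemma 3.** Let $p=\lfloor\min(K,1/\psi)\rfloor$. The terms of $H_\psi(\mathcal A_\mu Q)$ with $k>p$ vanish if $p=K$. Otherwise they sum to $O(\psi)$ by (B.2). For the remaining terms we use $|h_\psi(s)-\psi s|\le\psi^2/2$ and
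$$0\le\sum_{k\le p}s_k(\mathcal A_\mu)-\sum_{k\le p}s_k(\mathcal A_\mu Q)\le\sqrt p\,\|\mathcal A_\mu Q^\perp\|_2=O(1).$$
Hence $H_\psi(\mathcal A_\mu Q)=\psi\sum_{k\le p}s_k(\mathcal A_\mu)+O(\psi)$. Now (B.2) gives the bound and Lemma 1 gives the limit.

By (4.2) and Lemma 2,
$$0\le L_r(\mathcal A_\mu)-\sum_{k>r}s_k(\mathcal A_\mu)^2\le C/K .$$
Lemma 1 gives the last claim. ∎

**Proof of Lemma 4.** On bounded sets, $\Lambda$ and $L_r$ are Lipschitz in $\|\cdot\|_2$, uniformly in $\psi$ and $r$. Indeed, $\Lambda$ has gradient of norm at most $\|A\|_2$, and $\sqrt{L_r}$ is the distance to a set containing zero. So replacing $\mathcal A_\mu$ by $\bar{\mathcal A}_\mu$ costs $O(T^{-1/2})$.

The quantity $\|A_\mu Q^\perp\|_2^2$ is an average of bounded i.i.d. variables with mean $\|\bar{\mathcal A}_\mu Q^\perp\|_2^2$. Its error is $O_p(N^{-1/2})$.

Let $u_i$ be the rows of $A_\mu Q$, so that $\|u_i\|_{L^2}\le C$. Put $\hat\Sigma=N^{-1}\sum_iu_i\otimes u_i$, $\Sigma=\mathbb E\hat\Sigma$ and $\Delta=\hat\Sigma-\Sigma$. The eigenvalues of $\hat\Sigma$ and $\Sigma$ are the squared singular values of $A_\mu Q$ and $\bar{\mathcal A}_\mu Q$. If $g_j$ is the $j$th eigenvector of $\Sigma$, then (B.2) gives
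$$\mathbb E\|\Delta g_j\|^2\le N^{-1}\,\mathbb E\big[\|u_1\|^2\langle u_1,g_j\rangle^2\big]\le C/(Nj^2),$$
and $\Delta g_j=0$ for $j>K$. Let $\Gamma$ project onto the orthogonal complement of $g_1,\dots,g_k$. For $k\ge2$,
$$\mathbb E\|\Delta\|_1\le2\sum_{j\le k}\mathbb E\|\Delta g_j\|+\mathbb E\operatorname{tr}\big(\Gamma(\hat\Sigma+\Sigma)\Gamma\big)\le\frac{C\log\min(k,K)}{\sqrt N}+\frac Ck .$$
By Lidskii's inequality, $\|\Delta\|_1$ bounds the sum of absolute differences between the ordered eigenvalues of $\hat\Sigma$ and $\Sigma$. The function $x\mapsto h_\psi(\sqrt x)$ is $\frac12$-Lipschitz. Take $k=\lceil\psi^{-2}\rceil$ for (4.1) and $k=r^2$ for (4.2). ∎

**Proof of Lemma 5.** Write $A=A_\mu$ and $U_{ij}=\rho^{-1}\mathbf 1\{(i,j)\in\Omega\}$. Put $G_{ij}=U_{ij}-1$ and $E=U\circ e$, where $\circ$ is the entrywise product. Then
$$F(\mu)=\min_{M=MQ}\Big\{\tfrac12\big\langle U,(A-M)\circ(A-M)\big\rangle+\langle E,A-M\rangle+\psi\|M\|_1\Big\}. \tag{B.5}$$
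Let $M_*$ attain $\Lambda(A)$ and put $R=A-M_*$. These matrices depend only on the patients. Soft thresholding gives $\|RQ\|_{\rm op}\le\psi$ and $\langle R,M_*\rangle=\psi\|M_*\|_1$. Hence
$$\Lambda(A)=\langle R,A\rangle-\tfrac12\|R\|_2^2 . \tag{B.6}$$

*Step 1: the size of $R$.* Measure rows and columns by their root mean square. The rows of $AQ$ have bounded size. For a row $x_i$ of $A$, write $Qx_i=\Pi x_i+Q(x_i-\Pi x_i)$. By (A2),
$$|(Qx_i)_j|\le C+\sqrt{\kappa K}\,\|x_i-\Pi x_i\|_{L^2}\qquad\text{for all }j .$$
By (B.4), the largest column of $AQ$ has size $O_p(1)$.

The matrix $M_*$ is obtained from $AQ$ by multiplying on the right by a contraction, and also by multiplying on the left by a contraction. Its rows and columns therefore obey the same bounds.

Moreover, in ordinary matrix notation, $M_*=(NT)^{-1/2}(AQ)Z(AQ)$, where $Z$ has singular values $(s_k-\psi)_+/s_k^2\le1/\psi$ with $s_k=s_k(AQ)$. By Cauchy–Schwarz, each entry of $M_*$ is at most $1/\psi$ times the product of a row size and a column size of $AQ$. Thus all rows and columns of $R$ have size $O_p(1)$ uniformly, and $\max|R_{ij}|=O_p(1/\psi)$.

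*Step 2: concentration.* We use the following consequence of [13, Corollary 3.12 and Remark 3.13]. Suppose an $N\times T$ matrix has independent centered entries bounded by $b$, and all row and column sums of variances are at most $\sigma^2$. Then its ordinary spectral norm is at most $C(\sigma+b\sqrt{\log(N+T)})$ with probability at least $1-1/(N+T)$.

Apply this to $G\circ R$ conditionally on the patients. Apply it also to $E$, after truncating the errors at $C\sqrt{\log(N+T)}$ and recentering. With probability tending to one no error is truncated, and the recentering is $O((N+T)^{-1})$. After normalization,
$$\eta:=\|G\circ R\|_{\rm op}+\|E\|_{\rm op}=O_p(\varepsilon+\varepsilon^2/\psi)=O_p(\varepsilon).$$

The four variables $\langle G,R\circ R\rangle$, $\langle G,R\circ A\rangle$, $\langle E,R\rangle$ and $\langle E,A\rangle$ have conditional mean zero and conditional variance $O_p(\psi^{-2}/(\rho NT))$. Since $(\rho NT)^{-1/2}\le\varepsilon^2$, all four are $O_p(\varepsilon)$.

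*Step 3: comparison.* Taking $M=M_*$ in (B.5) gives $F(\mu)\le\Lambda(A)+O_p(\varepsilon)$.

For the reverse bound, put $\theta=1-\eta/\psi$, which lies in $[0,1]$ with probability tending to one. Apply $\frac12a^2\ge ab-\frac12b^2$ entrywise with $b=\theta R_{ij}$. The objective in (B.5) is then at least
$$\langle\theta\,U\circ R+E,\ A-M\rangle-\tfrac12\theta^2\langle U,R\circ R\rangle+\psi\|M\|_1 .$$
We have $M=MQ$ and $\|(\theta\,U\circ R+E)Q\|_{\rm op}\le\theta\psi+\eta=\psi$. So the terms containing $M$ have nonnegative sum. By Step 2 and (B.6),
$$F(\mu)\ge\theta\langle R,A\rangle-\tfrac12\theta^2\|R\|_2^2-O_p(\varepsilon)\ge\theta\Lambda(A)-O_p(\varepsilon).\qquad∎$$

**Proof of Theorem 1.** Lemmas 2–5 give, along every bounded deterministic sequence of values of $\mu$,
$$F(\mu)=\Lambda(\mathcal A_\mu)+O_p\big((\varepsilon/\psi+\psi)(\psi\ell+1/K)\big). \tag{B.7}$$

Suppose $\gamma=\infty$. Then $\psi\ell K\to\infty$: it equals $\psi K\log K$ when $\psi K\le1$, and it is at least $\ell$ otherwise. By (4.1), (B.7) and Lemmas 2 and 3, $F(\mu)/(\psi\ell)\to\Phi(\mu)/\pi$ in probability.

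Suppose $\gamma<\infty$. Then eventually $\ell=\log K$ and $K\le1/\psi=o(\sqrt T)$. The same results give $KF(\mu)\to\frac\beta2\Psi(\mu)+\frac\gamma\pi\Phi(\mu)$ in probability. This limit is strictly convex.

In either case let $[\mu_-,\mu_+]$ be the set of minimizers of the limit, and fix $\delta>0$. With probability tending to one, $F(\mu_--\delta)>F(\mu_-)$ and $F(\mu_++\delta)>F(\mu_+)$. By convexity, $F$ then attains its minimum, and all its minimizers lie in $(\mu_--\delta,\mu_++\delta)$. ∎

**Proof of Theorem 2.** Put $D_k=\sqrt{L_k}$. For any sequence $k$ of the same order as $r$, Lemmas 3 and 4 give, in probability,
$$\sqrt k\,D_k(A_\mu)\to\frac{\Phi(\mu)}\pi,\qquad \sqrt k\,D_k(I_S)\to\frac1\pi\int\sqrt f>0 .$$
The second limit is the case $z=0$, $\xi=1$, $\mu=0$ of the first. Since the criterion is not convex, we need uniform convergence.

Subadditivity of rank gives $D_{j+k}(A+M)\le D_j(A)+D_k(M)$. Let $0<\eta<1/2$ and $k=\lceil\eta r\rceil$. For $|\mu-\nu|\le\eta$,
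$$D_{r+k}(A_\nu)-\eta D_k(I_S)\le D_r(A_\mu)\le D_{r-k}(A_\nu)+\eta D_k(I_S).$$
Here $\sqrt r\,\eta D_k(I_S)$ tends to a constant times $\sqrt\eta$. Let $\nu$ range over a finite $\eta$-net and then let $\eta\to0$. This shows that $rL_r(A_\mu)\to\Phi(\mu)^2/\pi^2$ in probability, uniformly on compact sets.

Also $|\mu|D_{2r}(I_S)\le D_r(A_0)+D_r(A_\mu)$. Hence there is $c_0>0$ such that, with probability tending to one,
$$\sqrt r\,D_r(A_\mu)\ge c_0|\mu|-C\qquad\text{for all }\mu . \tag{B.8}$$

It remains to add the noise. The estimator $\hat\mu_r$ minimizes
$$\hat L(\mu)=\min_{M=MQ,\ \operatorname{rank}M\le r}\big\{\|A_\mu-M\|_2^2+2\langle e,A_\mu-M\rangle\big\}.$$
Let $M_0$ and $M_1$ attain $L_r(A_0)$ and $L_r(I_S)$, and put $A_\mu^\circ=M_0-\mu M_1$. These matrices are independent of $e$. Uniformly in $\mu$,
$$\|A_\mu-A_\mu^\circ\|_2\le(1+|\mu|)\,O_p(r^{-1/2}),\qquad |\langle e,A_\mu-A_\mu^\circ\rangle|\le(1+|\mu|)\,O_p\big((rNT)^{-1/2}\big).$$
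The matrix $A_\mu^\circ-M$ has rank at most $3r$, so
$$|\langle e,A_\mu^\circ-M\rangle|\le\sqrt{3r}\,\|e\|_{\rm op}\|A_\mu^\circ-M\|_2 .$$
For sub-Gaussian entries, $\|e\|_{\rm op}=O_p(\min(N,T)^{-1/2})=o_p(1/r)$. Therefore, uniformly in $\mu$ and $M$,
$$|\langle e,A_\mu-M\rangle|\le o_p(1)\big(\|A_\mu-M\|_2^2+(1+|\mu|)/r\big).$$
Thus $r\hat L\to\Phi^2/\pi^2$ uniformly on compact sets. By (B.8), the minimizers of $\hat L$ exist and lie in a fixed compact set with probability tending to one. The theorem follows, and so does
$$r\min_\mu\hat L(\mu)\to\min_\mu\Phi(\mu)^2/\pi^2\quad\text{in probability.}\qquad∎ \tag{B.9}$$

**Proof of Corollary 1.** We may enlarge $r$ so that $r\to\infty$. We have $r\log r\le K\log K=O(1/\psi)=o(\sqrt{\min(N,T)})$, so (B.9) applies. Its limit is positive, because $\Phi(\mu)=0$ would force $\xi=\mu$ almost surely among treated patients.

If $\operatorname{rank}\hat W\le r$, then (B.5) gives
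$$\tfrac12\min_\mu\hat L(\mu)\le F(\hat\mu)\le F(0).$$
The left side has order $1/r$, while $F(0)=O_p(1/K)$. Since $r=o(K)$, this event has probability tending to zero. ∎

**Proof of Theorem 3.** Here $\ell=\log(1/\psi)$ eventually. By (4.1) and Lemma 2, $0\le\Lambda(\mathcal A_\mu)-H_\psi(\mathcal A_\mu)\le C/K$. Together with (B.7) and the rate assumption, this gives
$$F(\mu)=H_\psi(\mathcal A_\mu)+o_p(\psi/\ell) \tag{B.10}$$
along bounded deterministic sequences. We expand $H_\psi(\mathcal A_{m+\delta})$ for small $\delta$.

*Step 1: reduction.* Let $w=\sqrt{1+\delta^2}$, and let $t$ denote the identity function. Since $\langle1,Vg\rangle=\langle t,g\rangle$,
$$\|\mathcal A_{m+\delta}\,g\|^2=\langle c-\delta t,g\rangle^2+w^2\|Vg\|^2-\delta^2\langle t,g\rangle^2=\langle c-\delta t,g\rangle^2+\big\|wVg-(w-1)\langle t,g\rangle1\big\|^2 .$$
Define operators into $\mathbb R\oplus L^2[0,1]$ by $\mathcal Gg=(c\langle1,g\rangle,Vg)$ and $\mathcal Jg=(\langle t,g\rangle,0)$. Then $\mathcal A_{m+\delta}$ has the singular values of $w(\mathcal G-\delta\mathcal J)$ plus an operator of rank at most two and norm $O(\delta^2)$. Since $H_\psi$ is $\psi$-Lipschitz in nuclear norm,
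$$H_\psi(\mathcal A_{m+\delta})=w^2H_{\psi/w}(\mathcal G-\delta\mathcal J)+O(\psi\delta^2),\qquad H_\psi(\mathcal A_m)=H_\psi(\mathcal G). \tag{B.11}$$

*Step 2: the linear term.* Let $\Sigma_0=\mathcal G^*\mathcal G$, the injective operator with kernel $c^2+\min(t,u)$. Let $\varphi_\theta(x)=\min(1,\theta/\sqrt x)$. The function $H_\theta$ is convex, with gradient $\mathcal G\varphi_\theta(\Sigma_0)$ at $\mathcal G$. It is also a concave function of $A^*A$, because $x\mapsto h_\theta(\sqrt x)$ is concave with derivative $\varphi_\theta/2$. The two tangent inequalities give
$$0\le H_\theta(\mathcal G-\delta\mathcal J)-H_\theta(\mathcal G)+c\delta\langle t,\varphi_\theta(\Sigma_0)1\rangle\le\tfrac12\delta^2\langle t,\varphi_\theta(\Sigma_0)t\rangle . \tag{B.12}$$
We have $\langle t,g\rangle^2\le\|Vg\|^2\le\langle g,\Sigma_0g\rangle$ for all $g$, so $\|\Sigma_0^{-1/2}t\|\le1$. Thus the right side of (B.12) is at most $\theta\delta^2/2$. By dominated convergence,
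$$\theta^{-1}\langle t,\varphi_\theta(\Sigma_0)1\rangle\to\alpha:=\langle\Sigma_0^{-1/2}t,1\rangle\qquad(\theta\to0).$$

*Step 3: the quadratic term.* By Lemma 1, $s_k=s_k(\mathcal G)\sim1/(\pi k)$. Hence
$$w^2H_{\psi/w}(\mathcal G)-H_\psi(\mathcal G)=\int_1^w\sum_ks_k\min(us_k,\psi)\,du=(w-1)\frac{\psi\ell}\pi(1+o(1)).$$
Put $\delta=x/\ell$ with $x$ fixed, and combine this with (B.10)–(B.12). In probability,
$$\frac\ell\psi\big[F(m+x/\ell)-F(m)\big]\to\frac{x^2}{2\pi}-c\alpha x .$$
The convexity argument from the proof of Theorem 1 gives $\ell(\hat\mu-m)\to\pi c\alpha$.

*Step 4: the constant.* From $x^{-1/2}=\frac2\pi\int_0^\infty(1+u^2x)^{-1}du$ we get
$$\alpha=\frac2\pi\int_0^\infty\langle t,g_u\rangle\,du,\qquad g_u=(I+u^2\Sigma_0)^{-1}1 .$$
The equation $g_u+u^2\Sigma_0g_u=1$ is equivalent to $g_u''=u^2g_u$ with $g_u'(1)=0$ and $g_u(0)-c^2g_u'(0)=1$. Therefore
$$g_u(t)=\frac{\cosh(u(1-t))}{\cosh u+c^2u\sinh u},\qquad \langle t,g_u\rangle=\frac{\cosh u-1}{u^2(\cosh u+c^2u\sinh u)} .$$
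Substituting into $\pi c\alpha$ gives the stated limit. ∎
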